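\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}

\title{Universal Approximation in Operator Norm:\\ Pointwise Activations Stop at Order One,\\ and a Single Activation Reaches Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Feo proved that operator-learning architectures with finite-rank or separably parametrized weights cannot approximate Fr\'echet derivatives in operator norm. The counterexamples are linear maps. We determine how far this obstruction extends on Hilbert spaces when \emph{every} bounded linear operator is admitted as a weight.

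For networks built from pointwise activations, gates, normalization and attention, it moves by exactly one order. Such networks are universal at order one. At order two, whatever their depth, they approximate the Hessian of Clifford multiplication no better than the zero map does.

The obstruction does not extend to all activations. We construct one real-analytic activation whose shallow networks are universal in operator norm at every order, both on compact sets and in the Sobolev norms of every finite measure. Every finite order also occurs: for each $k\geq1$ there is an activation that is universal at order $k$ with one hidden layer and fails at order $k+1$ at every depth. The constructions rest on a factorization theorem: all bounded $m$-linear forms on separable Hilbert spaces are linear pullbacks of a single one.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Main Results}
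Let $X$ and $Y\neq\{0\}$ be real separable Hilbert spaces, with $\dim X=\infty$. In derivative-informed operator learning, a network must reproduce a map $F:X\to Y$ together with $DF,\dots,D^kF$. Write $C^k_F(X,Y)$ for the maps that are $k$ times continuously Fr\'echet differentiable. The direct analogues of Hornik's theorems \cite{Hornik} measure each $D^iF(x)$ in the operator norm of $i$-linear maps, and ask for density
\begin{enumerate}[(A)]
\item in $C^k_F(X,Y)$, for the seminorms $\max_{0\le i\le k}\sup_{x\in K}\|D^iF(x)\|$, with $K\subset X$ compact;
\item in the space $C^{k;p}_{F,\nu}(X,Y)$ of all $F\in C^k_F(X,Y)$ for which
\[
\|F\|_{k,p,\nu}:=\Big(\sum_{i=0}^k\int_X\|D^iF(x)\|^p\,d\nu(x)\Big)^{1/p}<\infty .
\]
\end{enumerate}
We call a class of maps \emph{$k$-universal} if it is dense in sense (A), and also in sense (B) for every finite Borel measure $\nu$ and every $1\le p<\infty$. No moment or growth condition is allowed.

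\paragraph{The known obstruction is linear.}
Suppose $\dim Y=\infty$. De Feo \cite[Section 4.1]{deFeo} showed that (A) and (B) fail at $k=1$ for encoder--decoder architectures, and for all architectures that depend continuously on a separable parameter. The maps that cannot be approximated are linear. The theorem thus detects a shortage of linear layers, and leaves the role of the nonlinearity open. We admit all bounded operators as weights and ask:
\[
\textit{which activations are universal in operator norm, and up to which order?}
\]

\paragraph{Pointwise activations stop at order one.}
We consider maps of \emph{lattice type}, whose second derivatives factor through positive trilinear forms on Banach lattices. This class is closed under sums and compositions. It contains all continuous affine maps, smooth pointwise activations on $L^q$, $C(K)$ and $H^s$, gates, layer normalization and softmax attention. We show that Clifford multiplication $F(x,u)=\gamma(x)u$, a bounded quadratic map between Hilbert spaces, satisfies
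\[
\|D^2F(v)-D^2G(v)\|\ \geq\ \|D^2F(v)\|=1
\qquad\text{for every $G$ of lattice type and every $v$}
\]
(Theorem \ref{th:lattice}). Under a local bound on $G$, even the values of $F$ cannot be approximated uniformly on the unit spheres. For scalar outputs the obstruction appears at order three.

Both orders are exact. Shallow networks with the normalization $v\mapsto v/\sqrt{1+|v|^2}$ are $1$-universal, and they are $2$-universal when $\dim Y<\infty$ (Theorem \ref{th:rms}).

\paragraph{One activation reaches every order.}
No lower bound can cover all activations. There is a real-analytic map $\sigma_\infty$ of a Hilbert space into itself, with all derivatives bounded, such that the networks
\[
x\mapsto\sum_{a=1}^nB_a\,\sigma_\infty(A_ax+b_a)
\]
are $k$-universal for every $k$ (Theorem \ref{th:all}). The reason is that there exists a universal bounded $m$-linear form on Hilbert space for each $m$ (Theorem \ref{th:form}).

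\paragraph{Every finite order occurs.}
In finite dimensions, one bounded smooth activation serves for all orders \cite{Hornik}, and depth makes even a quadratic activation universal \cite{KL}. Here the orders form a strict hierarchy. For each $k\ge1$ we construct $\sigma_k$ whose shallow networks are $k$-universal, while its networks of arbitrary depth fail at order $k+1$ (Theorem \ref{th:hierarchy}).

\subsection{Relation to the State of the Art}
\paragraph{Approximation of derivatives.}
Recent universal approximation theorems with derivatives avoid the operator norm. They use Hilbert--Schmidt norms on smoother directions \cite{Yao}, compact sets of directions or averages over directions \cite{CFHS,deFeo}, or weighted directional derivatives \cite{ST}. In operator norm, the classical theory of finite-type polynomials reaches maps whose derivatives are approximable by finite-type maps. It already fails for the Hessian of $|x|^2$; see \cite{Lesmes,Llavona}. The closest lower bound to ours is that of \cite{deFeo}. The compactness and separability arguments behind these negative results do not apply here, because our classes contain all bounded operators and the function $|x|^2$.

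\paragraph{Infinite-dimensional hidden layers.}
Networks with arbitrary operator weights and an activation acting on the whole space were studied by Benth, Detering and Galimberti \cite{BDG}; see also \cite{Gal}. Korolev \cite{Kor} used the positive part in a vector lattice as activation. These works approximate function values. The idea of designing an activation around a countable dense family goes back to Maiorov and Pinkus \cite{MP}.

\paragraph{Polynomials and tensors.}
The algebras generated by scalar polynomials of bounded degree on $\ell^2$ do not exhaust all polynomials \cite{NS,Hajek}. The usual witnesses, the power sums, are compositions of vector-valued quadratic maps. They therefore give no lower bound for deep networks. Universality of polynomials of high rank is known in algebra \cite{KZ}, where no norm has to be controlled.

Several ingredients of our proofs are classical. Square-function obstructions to lattice factorization go back to Gordon and Lewis \cite{GL}. Clifford matrices are standard extremal examples in Grothendieck-type inequalities \cite{Pisier}, and random forms were used for a related purpose by Varopoulos \cite{Var}. Our universal form combines Bony's paraproduct \cite{Bony} with Johnson's device of summing a dense sequence of finite-dimensional objects \cite{Johnson}. The density criterion uses Taylor expansions transverse to finite-dimensional subspaces, in the spirit of Moulis \cite{Moulis}.

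\paragraph{Outline.}
Section \ref{sec:nets} defines the networks and Section \ref{sec:thms} states the theorems. Appendix \ref{app:forms} treats multilinear forms, Appendix \ref{app:density} gives a density criterion, and Appendix \ref{app:proofs} completes the proofs.

\section{Networks with Unrestricted Weights and Classical Examples}\label{sec:nets}
Throughout, $H$ is a real separable Hilbert space of infinite dimension. We write $\cL^j(X,Y)$ for the bounded $j$-linear maps and $\cL^j_s(X,Y)$ for the symmetric ones, with $\cL^0_s(X,Y)=Y$. The space $C^k_b$ consists of the $C^k_F$ maps whose derivatives of orders $0,\dots,k$ are bounded. The Bastiani class $C^k_B\supset C^k_F$ consists of the maps whose directional derivatives up to order $k$ are jointly continuous in the point and the directions. The chain rule holds in this class.

\subsection{Shallow and Deep Networks}
\begin{definition}
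Let $\sigma\in C^\infty_F(H,H)$. The class $\cN^1_\sigma(X,Y)$ of shallow networks is the linear span of the maps $x\mapsto B\sigma(Ax+b)$, with $A\in\cL(X,H)$, $B\in\cL(H,Y)$ and $b\in H$. The class $\cN_\sigma$ of deep networks is the smallest class of maps between separable Hilbert spaces that contains $\sigma$ and all continuous affine maps, and is closed under sums and compositions.
\end{definition}

\begin{definition}
A class $\cN$ has a \emph{gap at order $k$} if there are a continuous homogeneous polynomial $F$ of degree $k$ and $c>0$ such that $\|D^kF(x)-D^kG(x)\|\ge c$ for all $G\in\cN$ and all $x$.
\end{definition}

\begin{remark}\label{rem:gap}
A gap at order $k$ excludes (A) at every order $k'\ge k$. It also excludes (B) at these orders, for every $p$ and \emph{every} finite $\nu\ne0$. Indeed, choose an open ball $O$ with $\nu(O)>0$, and multiply $F$ by a smooth radial cutoff equal to $1$ on $O$. The result lies in $C_b^\infty$, and its distance from $\cN$ is at least $c\,\nu(O)^{1/p}$.
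\end{remark}

\subsection{Maps of Lattice Type}
A bounded trilinear form $\tau$ on Banach spaces $V_1\times V_2\times V_3$ is \emph{lattice factorable} if
\[
\tau=\Lambda\circ(A_1,A_2,A_3),\qquad A_i\in\cL(V_i,E_i),
\]
where the $E_i$ are Banach lattices and $\Lambda$ is a bounded trilinear form that is nonnegative on triples of positive vectors. Let $\lambda(\tau)$ be the infimum of $\|\Lambda\|\prod_i\|A_i\|$ over such factorizations. Signs can be absorbed in $A_1$, and $\ell^3$-sums of lattices show that $\lambda$ is subadditive. Hence these forms make up a linear space. It is stable under permutation of the slots and under composition with bounded operators.

\begin{definition}
Let $V,W$ be Banach spaces and let $U\subset V$ be open. A map $G\in C^2_B(U,W)$ is \emph{of lattice type} if, for each $v\in U$, the form
\[
(h,h',w^*)\mapsto\langle w^*,D^2G(v)(h,h')\rangle\qquad\text{on }V\times V\times W^*
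\]
is lattice factorable. We denote the value of $\lambda$ at this form by $\lambda(D^2G(v))$. The map is \emph{of lattice type of order three} if, in addition, $G\in C^3_B$ and $\langle w^*,D^3G(v)(\cdot,\cdot,\cdot)\rangle$ is lattice factorable for all $v\in U$ and $w^*\in W^*$.
\end{definition}

\begin{lemma}\label{lem:closed}
Both classes contain all continuous affine maps and are closed under sums and compositions. Moreover, with the derivatives of $G_2$ taken at $G_1(v)$,
\begin{equation}\label{eq:chain}
\lambda\big(D^2(G_2\circ G_1)(v)\big)\le\lambda(D^2G_2)\,\|DG_1(v)\|^2+\|DG_2\|\,\lambda(D^2G_1(v)).
\end{equation}
\end{lemma}
\begin{proof}
Only compositions need an argument. We have
\[
\langle w^*,D^2(G_2\circ G_1)(h,h')\rangle=\langle w^*,D^2G_2(DG_1h,DG_1h')\rangle+\langle (DG_2)^*w^*,D^2G_1(h,h')\rangle,
\]
which proves the claim at order two and \eqref{eq:chain}. At order three, fix $w^*$. The chain rule gives a pullback of $\langle w^*,D^3G_2\rangle$, the form $\langle(DG_2)^*w^*,D^3G_1\rangle$, and three terms of the shape $\langle Ch_3,D^2G_1(h_1,h_2)\rangle$. Here $Ch:=\langle w^*,D^2G_2(\cdot,DG_1h)\rangle$ defines a bounded operator. All these forms are lattice factorable.
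\end{proof}

\subsection{Examples}
The following maps are of lattice type, and of lattice type of order three whenever they have the required smoothness. By Lemma \ref{lem:closed}, so is every network assembled from them with arbitrary bounded weights, in any number of layers and channels.

\begin{example}[Pointwise activations]
Consider $v\mapsto\varsigma\circ v$ between spaces such as $L^q$ or $\ell^q$, or on $C(K)$, with derivatives $\varsigma^{(i)}(v)h_1\cdots h_i$. Splitting $\varsigma^{(i)}(v)$, and at order three also $w^*$, into positive and negative parts gives positive forms. Bounded positive bilinear maps between Banach lattices, such as pointwise products, are covered directly by the definition.
\end{example}

\begin{example}[Neural operators]\label{ex:Hs}
Let $\varsigma$ be smooth and $s>d/2$. On the algebra $H^s(\mathbb T^d)$,
\[
\langle w^*,hh'\rangle=\sum_{\xi,\eta}\widehat h(\xi)\,\widehat{h'}(\eta)\,\widehat{w^*}(-\xi-\eta).
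\]
The right side is a bounded positive form on three weighted $\ell^2$ lattices. Separating real and imaginary parts shows that the product is lattice factorable. Multiplication by $\varsigma''(v)$ is a bounded operator, so $v\mapsto\varsigma\circ v$ is of lattice type. At order three, write $\langle w^*,\varsigma'''(v)h_1h_2h_3\rangle=\langle Ch_3,h_1h_2\rangle$ with $C:H^s\to H^{-s}$ bounded. This covers Fourier neural operators, even with their linear layers replaced by arbitrary bounded operators.
\end{example}

\begin{example}[Encoders, gates, normalization, attention]
If the domain of a map is finite-dimensional, the forms in question are finite sums of products of functionals. This covers encoder--decoder architectures. On a Hilbert space, the gate $(t,v)\mapsto tv$ and the inner product lead to the form $t\langle h,h'\rangle$, which is positive on $\R\times\ell^2\times\ell^2$. Layer normalization and
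\[
\rho(v):=\frac{v}{\sqrt{1+|v|^2}}
\]
are compositions of these maps. Softmax attention on $C(K)$ is a composition of linear maps, products, the exponential and the reciprocal.
\end{example}

\section{Universal Approximation Theorems}\label{sec:thms}
The proofs are completed in Appendix \ref{app:proofs}.

\subsection{Networks of Lattice Type Fail at Order Two}
Let $\Sp$ be the Hilbert space with an orthonormal basis $(e_J)$ indexed by the finite sets $J\subset\N$. Put
\[
\gamma_ie_J:=(-1)^{\#\{j\in J:\,j<i\}}\,e_{J\triangle\{i\}} .
\]
The $\gamma_i$ are anticommuting orthogonal involutions. Hence $\gamma(x):=\sum_ix_i\gamma_i$ is defined for $x\in\ell^2$ and satisfies $|\gamma(x)u|=|x|\,|u|$. Define
\[
F(x,u):=\gamma(x)u\quad\text{on }\ell^2\oplus\Sp,\qquad
f(x,u,w):=\langle\gamma(x)u,w\rangle\quad\text{on }\ell^2\oplus\Sp\oplus\Sp .
\]

\begin{theorem}[Lower bound]\label{th:lattice}
Let $G:\ell^2\oplus\Sp\to\Sp$ be of lattice type.
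\begin{enumerate}[(i)]
\item At every point $v$, we have $\|D^2F(v)-D^2G(v)\|\ge1=\|D^2F(v)\|$.
\item If $\sup_{|x|,|u|\le1}\lambda(D^2G(x,u))<\infty$, then
\[
\sup_{|x|=|u|=1}|F(x,u)-G(x,u)|\ge1=\sup_{|x|=|u|=1}|F(x,u)| .
\]
\item If $g:\ell^2\oplus\Sp\oplus\Sp\to\R$ is of lattice type of order three, then $\|D^3f(v)-D^3g(v)\|\ge1$ at every point $v$.
\end{enumerate}
Thus the maps $X\to Y$ of lattice type have a gap at order two if $\dim Y=\infty$. Those of lattice type of order three have a gap at order three for every $Y$.
\end{theorem}

\begin{remark}
By \eqref{eq:chain}, the hypothesis of (ii) holds for every neural operator as in Example \ref{ex:Hs}. The gap at order two persists for Banach spaces $X,Y$ that contain complemented copies of $\ell^2$, such as $L^q(0,1)$ with $1<q<\infty$. It suffices to compose $F$ with a projection and an embedding.
\end{remark}

\subsection{Networks of Lattice Type Reach Order One}
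\begin{theorem}[Sharpness]\label{th:rms}
\leavevmode
\begin{enumerate}[(i)]
\item The class $\cN^1_\rho(X,Y)$ is $1$-universal. If $\dim Y<\infty$, it is $2$-universal.
\item Let $H=H^s(\mathbb T^d)$ with $s>d/2$, and let $\sigma(v)=\tanh\circ\, v$. Then $\cN^1_\sigma(X,Y)$ is dense in sense (A) for $k=1$.
\end{enumerate}
\end{theorem}
Since $\rho$ is of lattice type of order three, neither order in Theorem \ref{th:lattice} can be lowered, and neither order in (i) can be raised.

\subsection{One Activation Reaches Every Order}
\begin{theorem}[A universal multilinear form]\label{th:form}
For each $m\ge2$ there are an $m$-linear form $\Omega_m$ on $H^m$, of norm at most $1$, and a constant $C_m$ with the following property. Every bounded $m$-linear form $T$ on a product $X_1\times\dots\times X_m$ of separable Hilbert spaces can be written as
\[
T=\Omega_m\circ(A_1,\dots,A_m),\qquad A_c\in\cL(X_c,H),\qquad\prod_c\|A_c\|\le C_m\|T\| .
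\]
\end{theorem}
For $m=2$ the inner product has this property. For $m=3$, the proof of Theorem \ref{th:lattice} shows that no lattice factorable form has it.

Fix a unit vector $e\in H$. For each $j\ge1$, choose a map $(\pi_{j,1},\dots,\pi_{j,j}):H\to H^j$ that is linear, vanishes on $e$, and is an isometry from $e^\perp$ onto $H^j$. Define $U_0:=e$ and homogeneous polynomials $U_j:H\to H$ by
\[
\langle U_j(v),w\rangle:=\Omega_{j+1}(\pi_{j,1}v,\dots,\pi_{j,j}v,w).
\]
For $k\in\N\cup\{\infty\}$, identify the Hilbert sum of $k+1$ copies of $H$ with $H$ (countably many copies if $k=\infty$), and set
\begin{equation}\label{eq:sigma}
\sigma_k(v):=e^{-|v|^2}\Big(\frac{U_j(v)}{j!}\Big)_{0\le j<k+1}.
\end{equation}

\begin{theorem}[Universal approximation at all orders]\label{th:all}
The activation $\sigma_\infty$ is real-analytic and belongs to $C^\infty_b(H,H)$. The class $\cN^1_{\sigma_\infty}(X,Y)$ is $k$-universal for every $k\ge0$.
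\end{theorem}

\begin{remark}
If the hidden space could be any Banach space, polynomials could be linearized on projective tensor powers of $X$. The point of Theorem \ref{th:form} is that a Hilbert space suffices. The activation $\sigma_\infty$ marks the limit of possible lower bounds; it is not proposed for computation. By \cite{deFeo}, no separable family of weights can suffice when $k\ge1$ and $\dim Y=\infty$.
\end{remark}

\subsection{Every Finite Order Occurs}
\begin{theorem}[Strict hierarchy]\label{th:hierarchy}
Let $1\le k<\infty$. The activation $\sigma_k$ is real-analytic and belongs to $C^\infty_b(H,H)$, and $\cN^1_{\sigma_k}(X,Y)$ is $k$-universal. If $\dim Y=\infty$, the deep networks $X\to Y$ in $\cN_{\sigma_k}$ have a gap at order $k+1$. The gap remains if all continuous polynomial maps of degree at most $k$ between separable Hilbert spaces are admitted as further activations.
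\end{theorem}
In particular, on Hilbert space the polynomials of degree $k+1$ are not $C^{k+1}$ limits of sums and compositions of polynomials of degree at most $k$.

\appendix
\section{Multilinear forms on Hilbert spaces}\label{app:forms}
For forms on a product of Euclidean spaces, $\langle S,T\rangle$ and $\|T\|_2$ denote the inner product and the Euclidean norm of the coefficient arrays. The notation $\|T\|$ is reserved for the operator norm. Given an orthonormal basis of a Hilbert space, $P_n$ is the projection onto the first $n$ basis vectors and $Q_n:=I-P_n$.

\subsection{An inequality for lattice factorable forms}
\begin{lemma}\label{lem:ineq}
All trilinear forms $S,T$ on $\R^{n_1}\times\R^{n_2}\times\R^{n_3}$ satisfy
\[
|\langle T,S\rangle|\le2\sqrt{n_1n_2n_3}\;\|T\|\,\lambda(S).
\]
\end{lemma}
\begin{proof}
Let $S=\Lambda\circ(A_1,A_2,A_3)$ be a lattice factorization. Let $a_i,b_j,c_l$ be the images of the basis vectors under $A_1,A_2,A_3$. By Kakutani's theorem \cite[Section 1.b]{LT}, the ideal of $E_1$ generated by $\sum_i|a_i|$, with its order-unit norm, is lattice isometric to a space $C(K_1)$. Its inclusion in $E_1$ is a bounded lattice homomorphism. Regard $a=(a_i)$ as a continuous map $K_1\to\R^{n_1}$, and let $\bar a\in C(K_1)$ be its pointwise Euclidean norm. Treat $b$ and $c$ in the same way.

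Given $\delta>0$, choose a finite partition of unity $(\varphi_\alpha)$ on $K_1$ and points $s_\alpha$ such that $|a-a(s_\alpha)|\le\delta$ on the support of $\varphi_\alpha$. Then $\sum_\alpha a(s_\alpha)\varphi_\alpha$ and $\sum_\alpha\bar a(s_\alpha)\varphi_\alpha$ are uniformly within $\delta$ of $a$ and $\bar a$. Choose $(\psi_\beta,t_\beta)$ for $b$ and $(\chi_\kappa,r_\kappa)$ for $c$ likewise. Since $\Lambda(\varphi_\alpha,\psi_\beta,\chi_\kappa)\ge0$,
\[
\Big|\sum_{\alpha,\beta,\kappa}T\big(a(s_\alpha),b(t_\beta),c(r_\kappa)\big)\Lambda(\varphi_\alpha,\psi_\beta,\chi_\kappa)\Big|
\le\|T\|\sum_{\alpha,\beta,\kappa}\bar a(s_\alpha)\bar b(t_\beta)\bar c(r_\kappa)\Lambda(\varphi_\alpha,\psi_\beta,\chi_\kappa).
\]
Letting $\delta\to0$ gives
\[
|\langle T,S\rangle|=\Big|\sum_{i,j,l}T_{ijl}\,\Lambda(a_i,b_j,c_l)\Big|\le\|T\|\,\Lambda(\bar a,\bar b,\bar c).
\]
If $g$ is a standard Gaussian vector in $\R^{n_1}$, then $\bar a=\sqrt{\pi/2}\;\E\,|A_1g|$, where $|\cdot|$ is the lattice modulus. This identity holds in $C(K_1)$ and hence in $E_1$. Therefore $\|\bar a\|_{E_1}\le\sqrt{\pi n_1/2}\,\|A_1\|$, and similarly for $\bar b$ and $\bar c$. Finally, $(\pi/2)^{3/2}\le2$.
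\end{proof}

\subsection{The universal form}
\begin{proof}[Proof of Theorem \ref{th:form}]
We may assume $X_c=\ell^2$ for all $c$, and $\|T\|\le1$.

\emph{Step 1: definition of $\Omega_m$.} Consider the $m$-linear forms on $(\ell^2)^m$ of norm at most $1$ that have finitely many nonzero coefficients, all rational. Let $(S_s)_{s\in\N}$ list each of them infinitely often. For distinct slots $a,b\in\{1,\dots,m\}$, define
\[
\Omega^{ab}(v_1,\dots,v_m):=\sum_sS_s(v_1,\dots,v_a^s,\dots,v_b^s,\dots,v_m).
\]
Here $v_a=(v_a^s)_s$ and $v_b=(v_b^s)_s$ lie in $\ell^2(\N;\ell^2)$, and the other $v_c$ lie in $\ell^2$. By the Cauchy--Schwarz inequality, $\|\Omega^{ab}\|\le1$. Let $\Omega_m$ be the direct sum of countably many copies of each $\Omega^{ab}$. Since $m\ge2$, its norm is at most $1$. Each of its slots is a Hilbert space isometric to $H$.

\emph{Step 2: decomposition of $T$.} Fix $\varepsilon>0$. We choose integers $n_1<n_2<\cdots$ below. Put $\Pi_l:=P_{n_l}$ for $l\ge1$, $\Pi_l:=0$ for $l\le0$, and $\Delta_l:=\Pi_l-\Pi_{l-1}$. Let $R^a_l$ be $T$ composed with $\Delta_l$ in slot $a$ and with $\Pi_{l-2}$ in all other slots. Then $R^a_l=0$ for $l\le2$.

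Suppose $n_{l-2}$ has been chosen. As the variables outside slot $a$ range over the unit ball of $\Pi_{l-2}\ell^2$, the resulting functionals of slot $a$ form a compact subset of $\ell^2$. Since $\Delta_l=Q_{n_{l-1}}\Delta_l$, we can choose $n_{l-1}$ so large that
\[
\|R^a_l\|\le2^{-l}\varepsilon\qquad\text{for all }a,
\]
whatever the value of $n_l$.

Expand $T\circ(\Pi_L,\dots,\Pi_L)$ as the sum of the forms $T\circ(\Delta_{l_1},\dots,\Delta_{l_m})$ over $1\le l_c\le L$. Given a multi-index, let $l$ be its largest entry and $a$ the first slot where $l$ is attained. Let $b$ be the first slot other than $a$ with $l_b\ge l-1$, if there is one. The multi-indices with given $(l,a)$ and no such $b$ contribute $R^a_l$.

The multi-indices with given $(l,a,b)$ form a Cartesian product, because each defining condition concerns a single entry. Their contribution $T^{ab}_l$ is therefore $T$ composed with an orthogonal projection of finite rank in each slot. It has norm at most $1$ and finitely many nonzero coefficients. It is unchanged if we insert $\Delta_l$ in slot $a$ and $\Delta_{l-1}+\Delta_l$ in slot $b$. By Cauchy--Schwarz, $\sum_lT_l^{ab}$ converges absolutely at each point. Letting $L\to\infty$, we obtain
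\[
T=\sum_a\sum_lR^a_l+\sum_{a\ne b}\sum_lT^{ab}_l .
\]

\emph{Step 3: approximate factorization.} Fix $a\ne b$, and choose distinct indices $s(l)$ with $\|S_{s(l)}-T^{ab}_l\|\le\varepsilon$. Let $A^{ab}_av$ have the component $\Delta_lv$ at position $s(l)$, and let $A^{ab}_bv$ have the component $(\Delta_{l-1}+\Delta_l)v$ there. All other components are zero. Put $A^{ab}_c:=I$ for $c\ne a,b$. These operators have norm at most $\sqrt2$, and Cauchy--Schwarz gives
\[
\Big\|\Omega^{ab}\circ(A^{ab}_1,\dots,A^{ab}_m)-\sum_lT_l^{ab}\Big\|\le\sqrt2\,\varepsilon .
\]
With $\varepsilon=1/(6m^2)$ we get $\|T-\sum_{a\ne b}\Omega^{ab}\circ(A^{ab}_c)_c\|\le m\varepsilon+\sqrt2\,m^2\varepsilon\le\frac12$.

\emph{Step 4: exact factorization.} Apply Step 3 to twice the remainder, and iterate. This gives
\[
T=\sum_{r\ge0}2^{-r}\sum_{a\ne b}\Omega^{ab}\circ(A^{r,ab}_c)_c,\qquad\|A_c^{r,ab}\|\le\sqrt2 .
\]
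The operators $A_cv:=(2^{-r/m}A^{r,ab}_cv)_{r,a,b}$ have norms bounded in terms of $m$ alone, and $T=\Omega_m\circ(A_1,\dots,A_m)$.
\end{proof}

\subsection{Split forms}
A bounded $m$-linear form $\tau$ on Hilbert spaces is \emph{split} if, for some nonempty proper subset $I$ of the slots, one of the following holds:
\begin{enumerate}[(a)]
\item $\tau(v)=\alpha(v_I)\beta(v_{I^c})$, where $\alpha,\beta$ are bounded scalar multilinear forms;
\item $\tau(v)=\langle\alpha(v_I),\beta(v_{I^c})\rangle$, where $\alpha,\beta$ are bounded multilinear maps into a Hilbert space and $|I|,|I^c|\ge2$.
\end{enumerate}
Composition with bounded operators preserves split forms.

\begin{lemma}\label{lem:split}
For $m\ge3$ there are a form $T$ on $H^m$ of norm $1$ and a constant $c_m>0$ such that $\|T-\tau\|\ge c_m$ for every finite sum $\tau$ of split forms.
\end{lemma}
\begin{proof}
Consider a $d$-linear form on $\R^{N_1}\times\dots\times\R^{N_d}$, with $d\le m$, whose coefficients are independent random signs. Its norm is at most twice its maximum over a product of $\frac1{2d}$-nets of the unit spheres. Such a product can be chosen with at most $(1+4d)^{N_1+\dots+N_d}$ points. At each point, Hoeffding's inequality bounds the probability that the modulus exceeds $t$ by $2e^{-t^2/2}$. So the norm is at most $C(N_1+\dots+N_d)^{1/2}$ outside an event of probability $2^{-m-1}$, where $C$ depends only on $m$.

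Apply this to a random form on $(\R^n)^m$ and to its flattenings into matrices. For every $n$ we obtain a form $R_n$ with coefficients $\pm1$ such that, after enlarging $C$,
\[
\|R_n\|\le C\sqrt n,\qquad\|R_n\|_I\le Cn^{(m-2)/2}\quad\text{whenever }|I|,|I^c|\ge2 .
\]
Here $\|R_n\|_I$ is the operator norm of $R_n$ as an $n^{|I|}\times n^{m-|I|}$ matrix. Identify $H$ with $\bigoplus_n\R^n$ and put $T:=\bigoplus_nR_n/\|R_n\|$, a form of norm $1$.

From now on, restrict all forms to the $n$-th block. A scalar $i$-linear form $\alpha$ satisfies $\|\alpha\|_2\le n^{(i-1)/2}\|\alpha\|$, as one sees by fixing basis vectors in all slots but one. A Hilbert-valued $i$-linear map satisfies $\|\alpha\|_2\le n^{i/2}\|\alpha\|$, where $\|\alpha\|_2^2$ is the sum of the squared norms of its values on basis vectors. For a split form $\tau$ of type (a) or (b) we get, respectively,
\[
|\langle R_n,\tau\rangle|\le\|R_n\|_2\|\alpha\|_2\|\beta\|_2=O(n^{m-1}),\qquad
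|\langle R_n,\tau\rangle|\le\|R_n\|_I\|\alpha\|_2\|\beta\|_2=O(n^{m-1}).
\]
Hence, for any finite sum $\tau$ of split forms,
\[
C^{-1}n^{m-1/2}\le\langle R_n,T\rangle\le O(n^{m-1})+\|R_n\|_2\,\|T-\tau\|_2\le O(n^{m-1})+n^{m-1/2}\|T-\tau\| .
\]
Letting $n\to\infty$ gives $\|T-\tau\|\ge1/C$.
\end{proof}

\section{A density criterion in operator norm}\label{app:density}
We use the following consequence of Hornik's theorems.

\begin{theorem}[{\cite[Theorems 3 and 4]{Hornik}}]\label{th:hornik}
Let $\phi\in C_b^\infty(\R)$ be nonconstant and let $E$ be a Euclidean space. Every function in $C_c^\infty(E)$ can be approximated by linear combinations of functions $\phi\circ\ell$ with $\ell$ affine. This holds at every order, in sense (A), and in sense (B) for every finite measure and every $p$.
\end{theorem}

\subsection{Reduction to bounded derivatives}
A map in $C^k_F(X,Y)$ may be unbounded on a ball, so a single radial cutoff is not enough.

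\begin{lemma}\label{lem:cutoff}
For every finite $\nu$ and every $p$, the space $C^k_b(X,Y)$ is dense in $C^{k;p}_{F,\nu}(X,Y)$.
\end{lemma}
\begin{proof}
Take $\chi\in C_b^\infty(X,\R)$, a smooth function of $|x|^2$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. If $g\in C^k_b(X,\R)$ equals $1$ on an open set $O$, the Leibniz rule gives
\[
\|F-gF\|_{k,p,\nu}\le C_k\big(1+\|g\|_{C^k_b}\big)\,\|F\|_{k,p,\nu|_{X\setminus O}} .
\]
Fix $F$ and $\varepsilon>0$. For large $R$, the map $F_0:=\chi(\cdot/R)F$ is within $\varepsilon$ of $F$. Define inductively $F_l:=\chi(2^lQ_{n_l}\cdot)F_{l-1}$. The $C^k_b$ norm of $\chi(2^lQ_n\cdot)$ is bounded independently of $n$, and $Q_nx\to0$ for each $x$. By dominated convergence we can choose $n_l$ with $\|F_l-F_{l-1}\|_{k,p,\nu}\le2^{-l}\varepsilon$. Then every $F_L$ is within $2\varepsilon$ of $F$.

The map $F_L$ is the product of $F$ with a $C_b^\infty$ function supported in
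\[
M_L:=\{x:\ |x|\le2R,\ |Q_{n_l}x|\le2^{1-l}\text{ for }1\le l\le L\}.
\]
Any sequence with $x_L\in M_L$ is relatively compact. Indeed, it is bounded, and for each $l$ all but finitely many of its terms lie within $2^{1-l}$ of $P_{n_l}X$. So the continuous function $\max_{i\le k}\|D^iF\|$ cannot be unbounded on every $M_L$. For some $L$ we thus have $F_L\in C^k_b(X,Y)$.
\end{proof}

\subsection{Gated multilinear maps}
Let $\cN\subset C^\infty_F(X,Y)$ be a linear space. Call $T\in\cL^j_s(X,Y)$ \emph{gated} if there are $\Gamma\in C^\infty_F(\R\times X,Y)$ and a nonconstant $\phi\in C^\infty_b(\R)$ such that
\begin{enumerate}[(G1)]
\item $D_z^j\Gamma(t,0)=\phi(t)T$ for all $t\in\R$, where $z$ is the variable in $X$;
\item $x\mapsto\Gamma(\ell(x),Ax)$ belongs to $\cN$ for all continuous affine $\ell:X\to\R$ and all $A\in\cL(X,X)$.
\end{enumerate}

\begin{proposition}\label{prop:criterion}
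Suppose that the gated maps span $\cL^j_s(X,Y)$ for each $0\le j\le k$. Then $\cN$ is dense in sense (A) at order $k$. If the maps $\Gamma$ can be taken in $C_b^\infty$, then $\cN$ is $k$-universal.
\end{proposition}
\begin{proof}
We treat both cases together. In case (A), put $\mathcal C:=C^k_F(X,Y)$ and $\|g\|_*:=\sup_{x\in K}\|g(x)\|$. In case (B), put $\mathcal C:=C^k_b(X,Y)$ and $\|g\|_*:=(\int\|g\|^pd\nu)^{1/p}$. By Lemma \ref{lem:cutoff}, it suffices to approximate elements of $\mathcal C$.

Let $\Xi$ be a continuous map from $X\times X$ to a Banach space, bounded in case (B). Then
\begin{equation}\label{eq:tail}
\big\|x\mapsto\Xi(x,Q_mx)-\Xi(x,0)\big\|_*\longrightarrow0\qquad(m\to\infty).
\end{equation}
In case (A) this holds because $Q_m\to0$ uniformly on $K$. In case (B) it follows from dominated convergence.

\emph{Step 1: a descending family of seminorms.} For $S\in\cL^i_s(X,Y)$ and $j\le i$, let $\|S\|_{j,n}$ be the supremum of $|S(h_1,\dots,h_i)|$ over vectors of norm at most $1$ with $h_1,\dots,h_j\in Q_nX$. For $F\in\mathcal C$ put
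\[
q_{j,n}(F):=\sum_{i=j}^k\big\|\,\|D^iF(\cdot)\|_{j,n}\big\|_*,\qquad q_j(F):=\lim_{n\to\infty}q_{j,n}(F).
\]
The limit exists because the sequence is nonincreasing. The seminorm $q_0$ measures the error to be made small, and $q_{k+1}=0$. We shall prove that
\begin{equation}\label{eq:descent}
\inf_{G\in\cN\cap\mathcal C}q_j(F-G)\le k\,q_{j+1}(F)\qquad(F\in\mathcal C,\ 0\le j\le k).
\end{equation}
Apply this with $F$ replaced by $F-G'$, for arbitrary $G'\in\cN\cap\mathcal C$. It follows that $d_j:=\inf_Gq_j(F-G)$ satisfies $d_j\le k\,d_{j+1}$. Hence $d_0=0$, as required.

\emph{Step 2: approximation of the $j$-th derivative.} Fix $F$, $j$, $n$ and $\varepsilon>0$. Put $Z:=\cL^j_s(X,Y)$, $E:=P_nX$ and $\Phi(x):=D^jF(P_nx)$. The restriction $\Phi|_E$ is a $Z$-valued map of class $C^{k-j}$, with bounded derivatives in case (B). We approximate it at order $k-j$, relative to the compact set $P_nK$ or the image measure $(P_n)_\#\nu$.

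First cut it off at a large radius, then mollify, and then replace the convolution integral by a Riemann sum. This gives an approximation in $C_c^\infty(E)\otimes Z$. Write its finitely many $Z$-valued coefficients as linear combinations of gated maps, and apply Theorem \ref{th:hornik} to the scalar factors. We obtain a finite sum
\[
\Psi(x)=\sum_a\phi_a(\ell_a(x))\,T_a,\qquad\sum_{l=0}^{k-j}\|D^l(\Phi-\Psi)\|_*\le\varepsilon .
\]
Here each $\ell_a=\ell_a\circ P_n$ is affine, and $T_a$ is gated with data $(\Gamma_a,\phi_a)$.

\emph{Step 3: the approximants.} By Vandermonde's determinant there are $c_0,\dots,c_k$ with $\sum_{s=0}^kc_ss^l=\delta_{lj}$ for $0\le l\le k$. Define
\[
\Theta(x,z):=\sum_a\sum_{s=0}^kc_s\,\Gamma_a(\ell_a(x),sz),\qquad G_m(x):=\Theta(x,Q_mx)\quad(m\ge n).
\]
By (G2), $G_m\in\cN\cap\mathcal C$. By (G1), $D^l_z\Theta(x,0)=\delta_{lj}\Psi(x)$ for all $x$ and all $l\le k$.

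Let $j\le i\le k$, and let $h_1,\dots,h_i$ have norm at most $1$, with $h_1,\dots,h_j\in Q_mX$. Put $\tilde h_a:=(h_a,Q_mh_a)$. Then $D^iG_m(x)(h_1,\dots,h_i)=D^i\Theta(x,Q_mx)(\tilde h_1,\dots,\tilde h_i)$. Moreover,
\begin{align*}
D^i\Theta(x,0)(\tilde h_1,\dots,\tilde h_i)
&=\sum_{|J|=j}D^{i-j}\Psi(x)\big((h_a)_{a\notin J}\big)\big((Q_mh_a)_{a\in J}\big)\\
&=D^{i-j}\Psi(x)(h_{j+1},\dots,h_i)(h_1,\dots,h_j).
\end{align*}
Only $J=\{1,\dots,j\}$ contributes, because $\Psi=\Psi\circ P_n$ and $P_nh_a=0$ for $a\le j$. With $\Phi$ in place of $\Psi$, the last expression equals
\[
D^iF(P_nx)(h_1,\dots,h_j,P_nh_{j+1},\dots,P_nh_i).
\]
Now replace the base point $P_nx$ by $x$, and then replace each $P_nh_a$ by $h_a$, one at a time. Each of the latter replacements creates a term with $j+1$ arguments in $Q_nX$. By the symmetry of $D^iF(x)$,
\begin{align*}
\|D^i(F-G_m)(x)\|_{j,m}\le{}&(i-j)\,\|D^iF(x)\|_{j+1,n}+\|D^iF(x)-D^iF(P_nx)\|\\
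&+\|D^{i-j}(\Phi-\Psi)(x)\|+2^i\,\|D^i\Theta(x,Q_mx)-D^i\Theta(x,0)\| .
\end{align*}
The first term is absent when $i=j$. Take $\|\cdot\|_*$, sum over $i$, and use $q_j\le q_{j,m}$. By \eqref{eq:tail},
\[
\limsup_{m\to\infty}q_j(F-G_m)\le k\,q_{j+1,n}(F)+\sum_{i=j}^k\|D^iF-(D^iF)\circ P_n\|_*+\varepsilon .
\]
Finally let $\varepsilon\to0$ and $n\to\infty$, applying \eqref{eq:tail} to $\Xi(x,z)=D^iF(x-z)$. This proves \eqref{eq:descent}.
\end{proof}

\section{Proofs of the Universal Approximation Theorems}\label{app:proofs}
\begin{proof}[Proof of Theorem \ref{th:lattice}]
Put $T(x,u,w):=\langle\gamma(x)u,w\rangle$. Let $\Sp_n$ be the span of the $e_J$ with $J\subset\{1,\dots,n\}$, and let $N:=2^n$ be its dimension. The restriction $T_n$ of $T$ to $\R^n\times\Sp_n\times\Sp_n$ has norm $1$. It has exactly $nN$ nonzero coefficients, each equal to $\pm1$. For a bounded trilinear form $S$ on $\ell^2\times\Sp\times\Sp$, set
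\[
\omega_n(S):=\frac1{nN}\langle T_n,S\rangle=\frac1{nN}\sum_{i\le n}\ \sum_{J\subset\{1,\dots,n\}}S(e_i,e_J,\gamma_ie_J).
\]
Then $|\omega_n(S)|\le\|S\|$ and $\omega_n(T)=1$. If $S$ is lattice factorable, Lemma \ref{lem:ineq} gives
\begin{equation}\label{eq:omega}
|\omega_n(S)|\le\frac{2\sqrt{n\cdot N\cdot N}}{nN}\,\lambda(S)=\frac{2\lambda(S)}{\sqrt n}.
\end{equation}
Letting $n\to\infty$, we find that $\|T-S\|\ge1$ for every lattice factorable $S$.

(i) We have $D^2F(v)((x,u),(x',u'))=\gamma(x)u'+\gamma(x')u$, so $\|D^2F(v)\|=1$ by Cauchy--Schwarz. The form
\[
S_v(x,u,w):=\langle D^2G(v)((x,0),(0,u)),w\rangle
\]
is lattice factorable, and $\|D^2F(v)-D^2G(v)\|\ge\|T-S_v\|\ge1$.

(ii) Let $L$ be the supremum in the hypothesis. Let $x$ and $u$ be independent and uniformly distributed on the unit spheres of $\R^n$ and $\Sp_n$. Let $v$ be uniformly distributed on the product of the corresponding unit balls. For $\varphi\in C^1(\R^n)$, the divergence theorem says that the mean of $x_i\varphi(x)$ over the sphere is $1/n$ times the mean of $\partial_i\varphi$ over the ball. Applying this in both variables and using \eqref{eq:omega}, we get
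\[
\E\langle G(x,u),F(x,u)\rangle=\sum_{i,J}\E\big[x_iu_J\langle G(x,u),\gamma_ie_J\rangle\big]=\E\,\omega_n(S_v)\le\frac{2L}{\sqrt n}.
\]
Since $|F(x,u)|=1$, it follows that $\E|F-G|\ge\E\langle F-G,F\rangle\ge1-2L/\sqrt n$. Let $n\to\infty$.

(iii) Restrict the three slots of the third derivative to the three summands of $\ell^2\oplus\Sp\oplus\Sp$. Then $D^3f(v)$ becomes $T$, and $D^3g(v)$ becomes a lattice factorable form.

The final assertions follow by identifying $X$ with the domains above. For the gap at order two, identify $Y$ with $\Sp$. For the gap at order three, use the map $f(\cdot)\,y$ with a unit vector $y\in Y$.
\end{proof}

In the remaining proofs we apply Proposition \ref{prop:criterion} with
\[
\Gamma(t,z)=B\sigma(te+Az),\qquad A\in\cL(X,H),\quad B\in\cL(H,Y),\quad e\in H .
\]
Condition (G2) then holds for $\cN^1_\sigma(X,Y)$, and $\Gamma\in C_b^\infty$ whenever $\sigma\in C_b^\infty$.

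\begin{proof}[Proof of Theorem \ref{th:rms}]
(i) The map $\rho$ belongs to $C_b^\infty(H,H)$. Let $e$ be a unit vector and let $A$ take values in $e^\perp$. With $B=\langle e,\cdot\rangle y$, where $y\in Y$, we have $\Gamma(t,z)=t(1+t^2+|Az|^2)^{-1/2}y$. Hence
\[
\Gamma(t,0)=\frac{t}{(1+t^2)^{1/2}}\,y,\qquad
D^2_z\Gamma(t,0)(h,h')=-\frac{t}{(1+t^2)^{3/2}}\,\langle Ah,Ah'\rangle\,y .
\]
So every $y\in Y$ is gated, and so is every map $\langle A\cdot,A\cdot\rangle y$. Each bounded symmetric bilinear form on $X$ is a difference of two forms $\langle A\cdot,A\cdot\rangle$. These maps therefore span $\cL^2_s(X,Y)$ when $\dim Y<\infty$.

Given $T\in\cL(X,Y)$, take $A$ isometric and $B=TA^*$. Then $D_z\Gamma(t,0)=(1+t^2)^{-1/2}T$, so $T$ is gated.

(ii) Let $e$ be the constant function $1$. Then $\Gamma(t,0)=\tanh(t)\,Be$ and $D_z\Gamma(t,0)=\tanh'(t)\,BA$. Every $y\in Y$ has the form $Be$, and every $T\in\cL(X,Y)$ has the form $BA$.
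\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
Since $\|\Omega_{j+1}\|\le1$, we have $\|D^iU_j(v)\|/j!\le|v|^{j-i}/(j-i)!$ for $i\le j$. So the power series $(U_j(v)/j!)_j$ has infinite radius of convergence, and each of its derivatives is bounded by $e^{|v|}$. The $i$-th derivative of $e^{-|v|^2}$ is bounded by $C_i(1+|v|)^ie^{-|v|^2}$. Hence every $\sigma_k$ in \eqref{eq:sigma} is real-analytic and lies in $C_b^\infty$.

Let $T\in\cL^j_s(X,Y)$ with $j\ge1$. By Theorem \ref{th:form},
\[
\langle T(x_1,\dots,x_j),y\rangle=\Omega_{j+1}(A_1x_1,\dots,A_jx_j,A_{j+1}y).
\]
Define $A:X\to e^\perp$ by $\pi_{j,c}A=A_c$ for $c\le j$. Then $A_{j+1}^*U_j(te+Az)=T(z,\dots,z)$ for all $t$ and $z$. Let $B$ be the projection onto the $j$-th component in \eqref{eq:sigma}, followed by $A^*_{j+1}$. We obtain
\[
\Gamma(t,z)=e^{-t^2-|Az|^2}\,\frac{T(z,\dots,z)}{j!},\qquad D_z^j\Gamma(t,0)=e^{-t^2}\,T .
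\]
For $j=0$, use the component $U_0$ and $A=0$. Thus every symmetric multilinear map is gated, and Proposition \ref{prop:criterion} applies for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hierarchy}]
The preceding proof uses only $U_0,\dots,U_k$ to reach order $k$. Hence $\cN^1_{\sigma_k}(X,Y)$ is $k$-universal.

Put $m:=k+2$. Let $\mathcal G$ be the class of $C^\infty_F$ maps $G$ between separable Hilbert spaces such that, at every point, the $m$-linear form
\[
(h_1,\dots,h_{k+1},w)\mapsto\langle D^{k+1}G(h_1,\dots,h_{k+1}),w\rangle
\]
is a finite sum of split forms. This class is closed under sums. It contains all polynomials of degree at most $k$, and in particular all affine maps.

It also contains $\sigma_k$. Indeed, $\sigma_k$ is the product of $e^{-|v|^2}$ and a polynomial of degree at most $k$. In each nonzero term of the Leibniz formula, at least one derivative falls on the scalar factor, so the term is split of type (a).

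Next, $\mathcal G$ is closed under composition. By Fa\`a di Bruno's formula,
\[
\langle D^{k+1}(G_2\circ G_1)(h),w\rangle=\sum_{\mathcal P}\Big\langle D^{|\mathcal P|}G_2\big((D^{|I|}G_1(h_I))_{I\in\mathcal P}\big),w\Big\rangle,
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,k+1\}$. The partition into singletons gives a pullback of the form associated with $G_2$. The partition with one block gives a pullback of the form associated with $G_1$. Any other partition has a block $I$ with $2\le|I|\le k$. By the Riesz representation theorem, its term equals $\langle D^{|I|}G_1(h_I),\beta(h_{I^c},w)\rangle$ for a bounded multilinear map $\beta$ of at least two variables. This term is split of type (b).

So $\mathcal G$ contains all the deep networks in the statement. Identify $X$ with $H^{k+1}$ and $Y$ with $H$. Let $T$ be the form of Lemma \ref{lem:split}, and define a homogeneous polynomial $F$ of degree $k+1$ by
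\[
\langle F(x_1,\dots,x_{k+1}),w\rangle:=T(x_1,\dots,x_{k+1},w).
\]
Restrict the $c$-th slot of the $(k+1)$-th derivative to the $c$-th summand of $X$, for each $c$. The form associated with $F$ becomes $T$. The form associated with any $G\in\mathcal G$ becomes a finite sum of split forms. Therefore $\|D^{k+1}F(x)-D^{k+1}G(x)\|\ge c_m$ for all $x\in X$ and all $G\in\mathcal G$.
\end{proof}

\end{document}
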